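# The Sharp Training Threshold of Random Quantum Neural Networks beyond the Frozen Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the quantum neural tangent kernel (QNTK) guarantees that the training error of a variational circuit decays to zero when the kernel is frozen or weakly perturbed. We remove this assumption for circuits with $L$ Pauli rotations separated by Haar-random gates in dimension $d$, and locate the point where the guarantee fails. For a Pauli observable and $L/d\to\alpha\in(0,1]$, the critical target is
$$z_*(\alpha)=\sin\Big(\arcsin\sqrt\alpha+\sqrt{\alpha(1-\alpha)}\Big).$$
Below it, gradient descent converges to zero error. On dimension-independent time scales, gradient descent cannot pass it, and weakly noisy gradient descent attains it. For supervised learning with $1\ll L\ll d$, the threshold is $y^{\mathsf T}F^{-1}y=4L/d$, where $F$ is the fidelity kernel. Beyond that value, weakly noisy training performs kernel ridge regression with an explicit ridge parameter.

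## I. Introduction

Quantum machine learning and variational quantum simulation both rely on gradient descent over the angles of a circuit. A basic question is which targets this procedure reaches. For wide classical networks, the neural tangent kernel gives an answer [1]. Liu, Tacchino, Glick, Jiang and Mezzacapo [2] developed its quantum counterpart. Their Theorems 1–4 give exponential decay of the error for a frozen kernel and for its first correction, the dQNTK. These results are expansions in the displacement of the angles. For a nondegenerate kernel and a small learning rate they predict zero final error for every target, so they cannot detect a failure of training.

Later work has clarified several regimes. The kernel of random circuits was computed at initialization in [3], and lazy training was proved under locality or light-cone conditions in [4–6]. You and coauthors proved convergence with polynomially many angles in the dimension $d$, and showed that the kernel can change substantially during training [7,8]. Wang and Liu solved a running-kernel model on one qubit with sparse data [9]. For underparametrized circuits, local minima have been studied through Wishart random fields [10,11]. Zhang et al. [12] found a transition between decaying and frozen error as the target varies. They observed numerically that, at limited depth, its location moves away from the ground-state energy. To our knowledge, that location has not been determined.

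In this paper we determine it for Pauli observables and the random ansatz of [3,7,8], with no expansion in the angles. We prove a convergence guarantee and a matching obstruction, first for optimization and then for learning.

The strategy comes from spin glasses. Cugliandolo and Kurchan [13] predicted that relaxation stops where the edge of the Hessian spectrum touches zero. Sellke [14] proved this for low-temperature Langevin dynamics in pure spherical models. Uniform control of Hessian spectra by a union bound appears in [15], and the inaccessibility of stable optima is studied in [16]. A circuit landscape with $L$ proportional to $d$ is not Gaussian, so those results do not apply. We compute its Hessian spectrum, and obtain the obstruction from an integration by parts over the initial angles.

Section II treats optimization and Section III treats learning. Section IV states the spectral theorem behind both, and Section V lists open problems. The proofs are in the Supplemental Material (SM).

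## II. Theory of quantum optimization

### A. QNTK for random circuits

Let $d=2^n$ and $\alpha=L/d$. We use the ansatz
$$U(\theta)=W_Le^{i\theta_LX_L}\cdots W_1e^{i\theta_1X_1}W_0 .$$
The fixed gates $W_\ell$ are independent and Haar distributed. The generators $X_\ell$ and the observable $O$ are non-identity Pauli strings. For a target $O_0\in[-1,1]$, set
$$z(\theta)=\langle\Psi_0|U^\dagger OU|\Psi_0\rangle,\qquad \varepsilon=z-O_0,\qquad \mathcal L=\tfrac12\varepsilon^2 .$$
The QNTK is $K=\|\nabla z\|^2$. Its mean at initialization is $(2+o(1))\alpha$, so we measure the learning rate $\eta$ by $h=\eta\alpha$.

The initial angles are uniform on $[0,2\pi)^L$ and independent of the gates. They evolve by
$$\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t))+s\,\xi_t,\tag{1}$$
with independent $\xi_t\sim N(0,I/L)$. Plain gradient descent is the case $s=0$. "With high probability" means with probability tending to one as $n\to\infty$.

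**Definition 1 (Weakly noisy training).** Weakly noisy training at level $s\in(0,1)$ is Eq. (1) with $h=|\log s|^{-5}$, run for $T=\lceil s^{-3}\rceil$ steps.

Neither $h$ nor $T$ depends on $L$ or $d$.

### B. Beyond the frozen QNTK

**Definition 2 (Threshold).** Put $z_*(\alpha)=\sin\vartheta_*(\alpha)$, where
$$\vartheta_*(\alpha)=\begin{cases}\arcsin\sqrt\alpha+\sqrt{\alpha(1-\alpha)},&\alpha\le1,\\ \pi/2,&\alpha\ge1.\end{cases}$$

**Theorem 1 (Sharp performance guarantee of optimization).** Let $L/d\to\alpha_0\in(0,\infty)$ and write $z_*=z_*(\alpha_0)$. Fix $O_0$ and $\delta>0$. Each of the following holds with high probability.

(a) Suppose $|O_0|<z_*$, $s=0$ and $0<h\le(\log L)^{-5}$. Then $\theta(t)$ converges, $\varepsilon(\infty)=0$, and
$$\limsup_{t\to\infty}|\varepsilon(t)|^{1/t}\le1-\eta K(\theta(\infty))<1 .$$

(b) Fix $s\ge0$ and $\tau<\infty$. If $(h+s)T\le\tau$, then $|z(\theta(t))|\le z_*+\delta$ for all $t\le T$.

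(c) For each sufficiently small fixed $s>0$, weakly noisy training ends with
$$\Big|\,|\varepsilon(T)|-\max\{|O_0|-z_*,0\}\Big|\le\delta .$$
If $|O_0|>z_*$, then also $T^{-1}\sum_{t<T}K(\theta(t))\le\delta$.

Part (a) gives the conclusion of Theorems 1 and 2 of [2] for the exact dynamics from a random start. Parts (b) and (c) identify the residual error on dimension-independent time scales. Above the threshold the time-averaged kernel falls to an arbitrarily small fraction of its initial mean, so this regime is far from frozen.

For example, $z_*(0.1)\approx0.582$, $z_*(1/4)\approx0.817$ and $z_*(1/2)\approx0.960$. For the ground-state target $O_0=-1$ used in [2], the residual error is $1-z_*$. It vanishes like $\frac29(1-\alpha_0)^3$ as $\alpha_0\uparrow1$.

## III. Theory of learning

### A. General theory

Fix a number $m$ of inputs, encoded in pure states $\rho_a=|\phi_a\rangle\langle\phi_a|$. The outputs are $z_a=\operatorname{tr}(\rho_aU^\dagger OU)$. A subset $\mathcal A$ of the inputs carries labels $y_a$, and the others are test points. We train by Eq. (1), with
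$$\varepsilon=(z_a-y_a)_{a\in\mathcal A},\qquad \mathcal L=\tfrac12\|\varepsilon\|^2,\qquad K=(\nabla z_a\cdot\nabla z_b)_{a,b\in\mathcal A}.$$
Assume that the matrix $\big(|\langle\phi_a|\phi_b\rangle|^2\big)$ converges to a positive definite matrix $F$. Write $F_{\mathcal A}$ for its training block and $F_{\cdot\mathcal A}$ for its training columns.

### B. Capacity in the dynamical setting

**Theorem 2 (Sharp performance guarantee of quantum machine learning).** Let $L\to\infty$ and $\alpha=L/d\to0$. Let $y=\sqrt\alpha\,\bar y$ with $\bar y$ fixed, and fix $\delta>0$. Each of the following holds with high probability.

(a) Suppose $y^{\mathsf T}F_{\mathcal A}^{-1}y<4\alpha$, $s=0$ and $0<h\le(\log L)^{-5}$. Then $\theta(t)$ converges, $\varepsilon(\infty)=0$, and
$$\limsup_{t\to\infty}\|\varepsilon(t)\|^{1/t}\le\|1-\eta K(\theta(\infty))\|<1 .$$

(b) Fix $s\ge0$ and $\tau<\infty$. If $(h+s)T\le\tau$, then for all $t\le T$ the vector $z(\theta(t))$ lies within $\delta\sqrt\alpha$ of the ellipsoid $\{x:x^{\mathsf T}F^{-1}x\le4\alpha\}$.

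(c) Run weakly noisy training with a sufficiently small fixed $s>0$. If $y^{\mathsf T}F_{\mathcal A}^{-1}y\le4\alpha$, then $\|\varepsilon(T)\|\le\delta\sqrt\alpha$. Otherwise
$$\big\|z(\theta(T))-F_{\cdot\mathcal A}(F_{\mathcal A}+\lambda)^{-1}y\big\|\le\delta\sqrt\alpha,$$
where $\lambda>0$ is the unique solution of $y^{\mathsf T}F_{\mathcal A}(F_{\mathcal A}+\lambda)^{-2}y=4\alpha$.

The last formula includes the test points. Although the loss contains no regularizer, the finite number of angles acts as one.

The theorem allows $L$ to be polynomial in $n$. The labels are then exponentially small, or equivalently the readout is multiplied by $\sqrt{d/L}$. The measurement cost associated with barren plateaus remains.

## IV. Curvature in the large-width limit

The dQNTK of [2] is the Hessian of the output contracted with two gradients. We control the whole bulk spectrum of this Hessian, at all angles simultaneously.

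Call the settings of Theorems 1 and 2 regimes I and II. Regime I has $m=1$, $\phi_1=\Psi_0$ and $y=O_0$. In both regimes put $f=z/\sqrt\alpha$. Define a convex set $\mathcal C\subset\mathbb R^m$, with support function $S(c)=\max_{x\in\mathcal C}c\cdot x$ on unit vectors $c$, by
$$\begin{aligned}&\text{I:}&&\mathcal C=\{|x|\le z_*/\sqrt{\alpha_0}\},&&S(c)=z_*/\sqrt{\alpha_0},\\&\text{II:}&&\mathcal C=\{x^{\mathsf T}F^{-1}x\le4\},&&S(c)=2\sqrt{c^{\mathsf T}Fc}.\end{aligned}$$

A compactly supported law $\mu$ is determined by its $R$-transform $\mathcal R$. For large $\lambda$, this is defined by
$$1/G=\lambda+\mathcal R(-G),\qquad G(\lambda)=\int\frac{d\mu(x)}{\lambda+x}.\tag{2}$$
For $z\in[-1,1]$, let $\mu_z$ be the law whose $R$-transform solves
$$\mathcal R'=\alpha_0(\mathcal R^2+1-z^2),\qquad\mathcal R(0)=z.\tag{3}$$
Its existence is part of the proof. If $|z|<1$, $\vartheta=\arcsin z$ and $\gamma=\cos\vartheta$, then $\mathcal R(x)=\gamma\tan(\vartheta+\gamma\alpha_0x)$. Up to an affine change, these are the tangent laws that Ejsmont and Lehner [17] obtained from sums of free commutators and anticommutators.

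**Theorem 3 (The output determines the curvature).** Compare the empirical eigenvalue distribution of $-\frac12\nabla^2(c\cdot f)(\theta)$ with the following law:

- in regime I, $\mu_{cz(\theta)}$ dilated by $\alpha_0^{-1/2}$;
- in regime II, the semicircle law with center $c\cdot f(\theta)$ and radius $S(c)$.

Their bounded-Lipschitz distance, maximized over all $\theta$ and all unit $c$, tends to zero in probability.

Moreover, for every $\delta>0$ there is $\kappa>0$ with the following property. For every $\epsilon>0$, with high probability, for all $\theta$ and all unit $c$:

(i) if $c\cdot f(\theta)\le S(c)-\delta$, then at least $\kappa L$ eigenvalues of $\nabla^2(c\cdot f)(\theta)$ are at least $\kappa$;

(ii) if $c\cdot f(\theta)\ge S(c)+\delta$, then all but $\epsilon L$ of its eigenvalues are at most $-\kappa$.

Property (i) lets training escape stationary points below the threshold. Property (ii) says that gradient ascent above the threshold contracts almost every direction. A map of the torus given by a periodic displacement cannot do this on average, and that is the source of the obstruction.

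## V. Conclusions and open problems

For random circuits with a Pauli readout, the perturbative guarantees of [2] can be replaced by exact thresholds. Several questions remain.

- For $s=0$ we prove convergence below the threshold, but no bound on its time that is uniform in $L$. Does part (c) hold without noise?
- The obstruction concerns dimension-independent times. How long does the plateau last?
- Haar gates are an idealization. The thresholds for local gates, for general observables and for $m$ proportional to $L$ are not determined here.

---

# Supplemental Material

## I. General setup

Positive constants $C,c_0$ may depend on $m$, $F$, $\alpha_0$ and the rescaled labels, but not on $n$. We always take $n$ large. In both regimes $\alpha\le C$. Put
$$\bar y=y/\sqrt\alpha,\qquad e=\varepsilon/\sqrt\alpha,\qquad\Phi=\tfrac12\|e\|^2 .$$
A step of Eq. (1) is then $-h\nabla\Phi+s\xi_t$.

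Fix $\theta$, and let $V_\ell$ be the part of the circuit that acts before the $\ell$th rotation. The matrices $V_1,\dots,V_L,U$ are independent and Haar distributed, because each contains a new Haar factor. Thus
$$H_\ell=V_\ell^\dagger X_\ell V_\ell,\qquad M=U^\dagger OU$$
are independent, identically distributed traceless Hermitian involutions. They satisfy
$$\mathbb EH_\ell=0,\qquad\mathbb E\,H_\ell\otimes H_\ell=\frac{d\,\mathrm{SWAP}-1}{d^2-1}.\tag{S1}$$
With $A=\sum_ac_a\rho_a$, we have
$$c\cdot z(\theta+v)=\operatorname{tr}\big(A\,E(v)^{-1}ME(v)\big),\qquad E(v)=e^{iv_LH_L}\cdots e^{iv_1H_1}.\tag{S2}$$
This formula also gives the entire extension of $z$ to $\mathbb C^L$.

We use concentration on products of unitary groups [18]. If $g$ is $B$-Lipschitz for the $\ell^2$ sum of the Frobenius distances, then $g-\mathbb Eg$ is subgaussian with variance proxy $CB^2/d$, whatever the number of factors. In particular, for a fixed matrix $Z$, $\operatorname{tr}(H_\ell Z)$ is centered and subgaussian with proxy $C\|Z\|_F^2/d$.

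**Lemma 1.** Fix $\theta_0$ and $R\ge3$. With probability at least $1-e^{-L}$, the derivatives of $f$ and $\Phi$ of orders $0$ to $3$ have operator norm at most $\Lambda_R:=C(\log R)^4$ throughout the ball $B(\theta_0,R)$.

*Proof.* Let $p=L\log R$ and $\varrho=(\log R)^{-1/2}$. Fix real $\theta$ and $b$ with $\|b\|\le\varrho$. For a unit vector $u$,
$$\|e^{-b_\ell H_\ell}u\|^2=\cosh2b_\ell-\sinh(2b_\ell)\langle u|H_\ell|u\rangle\le\exp\big(2b_\ell^2-\tanh(2b_\ell)\langle u|H_\ell|u\rangle\big).$$
Conditioning successively on the $H_\ell$, and using $p\varrho^2/d=\alpha$, gives
$$\mathbb E\|E(\pm ib)\phi_a\|^{2p}\le\exp\big(2p\varrho^2+Cp^2\varrho^2/d\big)\le e^{Cp}.$$
The matrix $E(ib)\rho_aE(ib)^{-1}$ is independent of $M$ and has Frobenius norm $\|E(ib)\phi_a\|\,\|E(-ib)\phi_a\|$. The subgaussian bound for $M$ and Cauchy–Schwarz yield
$$\big(\mathbb E|f_a(\theta+ib)|^p\big)^{1/p}\le C\sqrt{p/(\alpha d)}=C\sqrt{\log R}.$$

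Let $D_r\subset\mathbb C^L$ be the $r$-neighborhood of the real ball $B(\theta_0,R)$. The function $|f_a|^p$ is subharmonic. Its value at any point of $D_{\varrho/2}$ is therefore at most its average over a ball of radius $\varrho/2$ contained in $D_\varrho$. The ratio of the volume of $D_\varrho$ to that of this ball is at most $(2(R+1)/\varrho)^{2L}\le e^{Cp}$. Hence
$$\mathbb E\sup_{D_{\varrho/2}}|f_a|^p\le\big(C\sqrt{\log R}\big)^p .$$
Markov's inequality, Cauchy's estimate on complex lines and polarization give $\|D^kf\|\le C(\log R)^{(k+1)/2}$ for $k\le3$, with the stated probability. The product rule gives the bound for $\Phi$. ∎

By periodicity, the choice $R=\pi\sqrt L$ gives bounds $C(\log L)^4$ at all angles.

## II. Details on the curvature

We prove Theorem 3. In Sections A–C we fix $\theta$ and $c$ and condition on $M$. All estimates are uniform in $M$ and $c$.

Give the Hermitian matrices the inner product $\operatorname{tr}(XX')$, and define
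$$\mathcal TX=\tfrac12[A,[M,X]],\qquad\mathcal T^*X=\tfrac12[M,[A,X]].$$
Differentiating (S2) gives
$$-\tfrac12\nabla^2(c\cdot f)=(c\cdot f)I+Y-\operatorname{diag}(D_k).\tag{S3}$$
Here $D_k=\alpha^{-1/2}\operatorname{tr}(AH_kMH_k)$. The matrix $Y$ is symmetric, has zero diagonal, and has entries
$$Y_{k\ell}=\alpha^{-1/2}\operatorname{tr}(H_k\,\mathcal TH_\ell),\qquad k<\ell .$$

### A. Tail bounds

Let $\Pi$ project onto the span of the vectors $\phi_a$ and $M\phi_a$. Expanding the commutators shows that
$$|\operatorname{tr}(X\,\mathcal TX')|\le C\|X\Pi\|_F\|X'\Pi\|_F.\tag{S4}$$
Let $\Xi$ be the real linear map $x\mapsto\sum_kx_kH_k\Pi$. Its domain and range have dimension at most $Cd$. Each pairing of $\Xi$ with two unit vectors is subgaussian with proxy $C/d$. A net argument gives
$$\mathbb P(\|\Xi\|>t)\le e^{-c_0dt^2},\qquad t\ge C.\tag{S5}$$

For a unit vector $x$, put $Z_\ell=\sum_{k<\ell}x_kH_k$. Then
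$$x^{\mathsf T}Yx=2\alpha^{-1/2}\sum_\ell x_\ell\operatorname{tr}(Z_\ell\,\mathcal TH_\ell)$$
is a martingale sum, and $\|Z_\ell\Pi\|_F\le\|\Xi\|$. Stop it before the first $\ell$ with $\|Z_\ell\Pi\|_F>t$. By (S4), the stopped sum is subgaussian with proxy $Ct^2/L$. A $1/4$-net in $x$, together with (S5), gives
$$\mathbb P(\|Y\|>2t^2)\le e^{-c_0Lt^2}\quad(t\ge C),\qquad\mathbb E\|Y\|^L\le C^L.\tag{S6}$$

Next, let $\varphi$ be a bounded Lipschitz function. By (S4), $Y$ is obtained by symmetrizing the strict upper triangle of $\alpha^{-1/2}\Xi^{\mathsf T}Q\,\Xi$, for a fixed operator $Q$ with $\|Q\|\le C$. On the set $\{\|\Xi\|\le\log L\}$, the map $(V_\ell)\mapsto Y$ is therefore $C\alpha^{-1/2}\log L$-Lipschitz in Frobenius norm.

By the Hoffman–Wielandt inequality, $L^{-1}\operatorname{tr}\varphi(Y)$ is $C_\varphi(\alpha L)^{-1/2}\log L$-Lipschitz on that set. Extend it to all $(V_\ell)$ with the same Lipschitz constant and supremum norm. The extension is subgaussian with proxy $C_\varphi(\log L)^2/L^2$. Using (S5) for the complement, we obtain, for fixed $\epsilon>0$ and large $L$,
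$$\mathbb P\big(|\operatorname{tr}\varphi(Y)-\mathbb E\operatorname{tr}\varphi(Y)|>\epsilon L\big)\le e^{-c_0L\log^2L}.\tag{S7}$$

Finally, the $D_k$ are independent and subgaussian with proxy $C/L$. Their means are $O(\alpha^{-1/2}d^{-2})$ by (S1). Another net argument gives
$$\mathbb P\Big(\sum_kD_k^2>\log^2L\Big)\le e^{-c_0L\log^2L}.\tag{S8}$$
Outside this event, the last term of (S3) changes the empirical distribution by at most $(\log L)/\sqrt L$ in bounded-Lipschitz distance.

### B. Cycle averages

For a set of $r\ge2$ distinct indices, let $\omega_r$ be the average of $\mathbb E[Y_{\ell_1\ell_2}\cdots Y_{\ell_r\ell_1}]$ over its $(r-1)!$ cyclic orders. This does not depend on the set.

By (S1), the covariance of $H_\ell$ is $d/(d^2-1)$ times the projection onto traceless matrices. Both $\mathcal T$ and $\mathcal T^*$ annihilate the identity. Hence
$$L^{r-1}\omega_r=\frac{\alpha^{r/2-1}}{(1-d^{-2})^r}\cdot\frac1d\,\operatorname{avg}\operatorname{Tr}(\mathcal T_1\cdots\mathcal T_r),\tag{S9}$$
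where $\mathcal T_j=\mathcal T$ if $\ell_j<\ell_{j+1}$ and $\mathcal T_j=\mathcal T^*$ otherwise. The operator $\mathcal T$ has rank at most $2md$ and norm at most $C$, so
$$|\omega_r|\le C^rL^{1-r}.\tag{S10}$$
We compute $k_r=\lim L^{r-1}\omega_r$ along a sequence on which $c$ and $\operatorname{tr}(AM)$ converge. The traces in (S9) may be taken over all complex matrices.

*Regime II.* Since $\alpha\to0$, we have $k_r=0$ for $r\ge3$. Using $\operatorname{Tr}(X\mapsto BXB')=\operatorname{tr}B\operatorname{tr}B'$, we find
$$\operatorname{Tr}(\mathcal T\mathcal T^*)=d\operatorname{tr}A^2-(\operatorname{tr}A)^2+(\operatorname{tr}AM)^2 .$$
Therefore $k_2=c^{\mathsf T}Fc$.

*Regime I.* Replacing $M$ by $cM$, we may take $A=|\psi\rangle\langle\psi|$. Put $z=\langle\psi|M|\psi\rangle$ and $\gamma^2=1-z^2$. There is an $M$-invariant plane $\mathcal V\ni\psi$ on which $M$ is traceless. Its orthogonal complement has an orthonormal eigenbasis with $(d-2)/2$ vectors for each eigenvalue $\sigma=\pm1$.

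Matrices supported on $\mathcal V^\perp$ contribute zero to (S9), and those supported on $\mathcal V$ contribute $O(C^r/d)$. Now fix one of the basis vectors $u\in\mathcal V^\perp$, with eigenvalue $\sigma$. On matrices $|v\rangle\langle u|$ with $v\in\mathcal V$, the operators $\mathcal T$ and $\mathcal T^*$ act on $v$ as
$$\tfrac12|\psi\rangle\langle w|\quad\text{and}\quad\tfrac12|w\rangle\langle\psi|,\qquad w=(M-\sigma)\psi .$$
With $b_\sigma=z-\sigma$, we have $\langle w|\psi\rangle=b_\sigma$ and $\langle w|w\rangle=b_\sigma^2+\gamma^2$. The trace on this block is $2^{-r}$ times a product over the indices of the cycle. A peak has weight $b_\sigma^2+\gamma^2$, a valley has weight $1$, and every other index has weight $b_\sigma$. The block of matrices $|u\rangle\langle v|$ gives the same trace.

We sum these weights by the classical recursion for peaks of permutations. Let $g_{\sigma,j}$ be the total weight of the cyclic orders of $j+1$ indices, and set $g_\sigma(x)=\sum_{j\ge1}g_{\sigma,j}x^j/j!$. Deleting the minimum leaves a list with boundary values $-\infty$. The smallest entry of this list is alone, or lies at one of its two ends, or splits it into two nonempty lists. Thus
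$$g_\sigma'=b_\sigma^2+\gamma^2+2b_\sigma g_\sigma+g_\sigma^2 .$$
So $P_\sigma=b_\sigma+g_\sigma$ solves $P_\sigma'=P_\sigma^2+\gamma^2$. Equation (S9) becomes
$$\mathcal R(x):=z+\sum_{r\ge2}\alpha_0^{r/2}k_rx^{r-1}=\tfrac12\sum_{\sigma=\pm1}P_\sigma(\alpha_0x/2).$$
The function $P_+P_-+\gamma^2$ vanishes at zero, and its derivative is $(P_++P_-)$ times itself. It therefore vanishes identically. It follows that $\mathcal R'=\alpha_0(\mathcal R^2+\gamma^2)$, which is Eq. (3).

### C. The limiting law

We identify the $k_r$ with free cumulants through the expected characteristic polynomial, an idea from finite free probability [19].

By (S6), we may pass to a subsequence on which the mean empirical distribution of $Y$ converges to a law $\nu$ supported in $[-C,C]$. Let $Y_k$ be the leading $k\times k$ submatrix, and put $p_k(\lambda)=\mathbb E\det(\lambda+Y_k)$. All principal submatrices of a given size have the same law, so $p_k'=kp_{k-1}$.

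In the permutation expansion of the determinant, disjoint cycles are independent. Separating the cycle that contains $k$ gives
$$p_k=\lambda p_{k-1}+\sum_{r=2}^k(-1)^{r-1}\frac{(k-1)!}{(k-r)!}\,\omega_r\,p_{k-r}.\tag{S11}$$
Fix a sufficiently large constant $\lambda$. By (S10) and induction, $p_k\ge(\lambda/2)p_{k-1}>0$ for all $k\le L$.

Let $G=\int(\lambda+x)^{-1}d\nu(x)$ and $G_k=k^{-1}\operatorname{tr}(\lambda+Y_k)^{-1}$. For $k=L-j$ with $j$ fixed, we claim that
$$\frac{p_{k-1}}{p_k}=\frac{\mathbb E[\det(\lambda+Y_k)\,G_k]}{\mathbb E\det(\lambda+Y_k)}\longrightarrow G.$$
Split both expectations into three events, and recall that $p_k\ge(\lambda/2)^k$.

1. On $\{\|Y\|>\lambda/2\}$, both integrands are at most $(3\|Y\|)^k$ in absolute value. By (S6), their contributions divided by $p_k$ are at most $(C/\lambda)^k\to0$.
2. On $\{\|Y\|\le\lambda/2,\ |G_k-G|>\epsilon\}$, both integrands are at most $3^kp_k$. By interlacing and (S7), this event has probability at most $e^{-c_0L\log^2L}$. Its contribution is also negligible.
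3. On the remaining event, the determinant is positive and $|G_k-G|\le\epsilon$.

This proves the claim. Now divide (S11), at $k=L$, by $p_L$. The $r$th term is bounded by $(2C/\lambda)^r$, so dominated convergence gives
$$1/G=\lambda+\sum_{r\ge2}k_r(-G)^{r-1}.$$
Thus $\nu$ has $R$-transform $\sum_{r\ge2}k_rx^{r-1}$.

In regime II, $\nu$ is the centered semicircle law of radius $S(c)$. In regime I, its image under $x\mapsto z+\sqrt{\alpha_0}\,x$ is $\mu_z$. Every $z\in[-1,1]$ arises from some $M$, so all the laws $\mu_z$ exist. They have uniformly bounded support and moments polynomial in $z$, so they depend weakly continuously on $z$.

### D. The lower edge

Let $|z|<1$, $\vartheta=\arcsin z$ and $\gamma=\cos\vartheta$. With $u=\gamma\alpha_0G\in(0,\vartheta+\pi/2)$, Eq. (2) reads $-\lambda=\beta(G)$, where
$$\beta(G)=\mathcal R(-G)-1/G=\gamma\big(\tan(\vartheta-u)-\alpha_0/u\big).$$
The derivative $\beta'$ has the sign of $\cos(\vartheta-u)-u/\sqrt{\alpha_0}$. This expression is concave in $u$, positive at the left endpoint and negative at the right one. Hence $\beta$ increases from $-\infty$ to a unique maximum $\beta_{\max}$.

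We claim that $\min\operatorname{supp}\mu_z=\beta_{\max}$. Inverting $\beta$ continues $G(\lambda)$ real-analytically along $\lambda>-\beta_{\max}$. By Stieltjes inversion, such a continuation cannot pass through $-\min\operatorname{supp}\mu_z$. So the support lies in $[\beta_{\max},\infty)$. Since $G'(\lambda)$ diverges as $\lambda\downarrow-\beta_{\max}$, the support contains $\beta_{\max}$.

The sign of $\beta(G)$ is the sign of $\vartheta-u-\arctan(\alpha_0/u)$. Moreover,
$$\inf_{u>0}\big(u+\arctan(\alpha_0/u)\big)=\vartheta_*(\alpha_0).$$
For $\alpha_0<1$, the minimum is attained at $u=\sqrt{\alpha_0(1-\alpha_0)}$. For $\alpha_0\ge1$, the function increases from $\pi/2$. The lower edge is therefore negative for $z<z_*$ and positive for $z>z_*$.

We also need the endpoints. The law $\mu_{-1}$ has mean $-1$, so it charges the negative axis. For $z=1$ and $\alpha_0<1$, we have $\mathcal R(x)=1/(1-\alpha_0x)$. This is the Marchenko–Pastur law, whose lower edge is $(1-\sqrt{\alpha_0})^2=\beta\big(1/(\sqrt{\alpha_0}-\alpha_0)\big)$.

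At each fixed admissible $G$, the value $\beta(G)$ is continuous in $z$. Hence the lower edge is lower semicontinuous on $(z_*,1]$. For every $\delta>0$, compactness and weak continuity now give $\kappa'>0$ such that
$$\begin{aligned}&\mu_z\big((-\infty,-\kappa')\big)\ge\kappa'&&\text{for }-1\le z\le z_*-\delta,\\&\operatorname{supp}\mu_z\subset[\kappa',\infty)&&\text{for }z_*+\delta\le z\le1 .\end{aligned}\tag{S12}$$

### E. Uniformity in the angles

Section C applies to a subsequence of every sequence of pairs $(M,c)$. The convergence of the mean distribution is therefore uniform in $(M,c)$. The limiting laws of $Y$ share a compact support, so finitely many test functions suffice to certify any given bounded-Lipschitz accuracy.

By (S3), (S7) and (S8), that accuracy fails at a fixed $(\theta,c)$ with probability at most $e^{-c_0L\log^2L}$. A net of mesh $1/L$ in the product of the torus and the unit sphere has $e^{O(L\log L)}$ points, so a union bound covers it. By Lemma 1, $c\cdot f$ and its Hessian change by $o(1)$ between any point and the nearest net point. This proves the first assertion of Theorem 3.

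Properties (i) and (ii) follow from (S12) in regime I. In regime II they follow because the semicircle has lower edge $c\cdot f-S(c)$, and its radius is bounded above and away from zero. ∎

## III. Details on the obstruction

We prove part (b) of both theorems. Let $\mathcal G_R$ be the set of centers in the torus for which the conclusion of Lemma 1 holds. For each fixed $R$, we have $\theta(0)\in\mathcal G_R$ with high probability.

If $s>0$, then $T$ is bounded, and with high probability $\|\xi_t\|\le2$ for all $t<T$. Condition on such noise. Choose a constant $R_1$ with
$$1+\tau(\Lambda_{R_1}+2)<R_1 .$$
A trajectory that starts within distance $1$ of some $x_0\in\mathcal G_{R_1}$ remains in $B(x_0,R_1)$ up to time $T$. There $f$ is bounded and changes by $O(h+s)$ per step. Also,
$$\operatorname{dist}(f,\mathcal C)=\max_{\|c\|=1}\big(c\cdot f-S(c)\big)_+ .$$
A bounded number of times and directions therefore suffices. It remains to show, for a fixed unit vector $c$ and uniformly in $t\le T$, that
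$$\mathbb P\big(c\cdot f(\theta(t))\ge S(c)+2\delta\big)\to0.\tag{S13}$$

Write $\theta(t)=\Theta(\theta(0))$. Within distance $1$ of $\mathcal G_{R_1}$, we have $\|D\Theta\|\le B:=e^{\tau\Lambda_{R_1}}$. Take $\kappa$ from Theorem 3. Choose constants $w$, $R_2$ and $\epsilon$, in this order, so that, with $\Lambda=\Lambda_{R_2}$,
$$Be^{-\kappa w}\le\tfrac14,\qquad R_1+w\Lambda<R_2,\qquad B\epsilon w(\Lambda+\kappa)e^{\Lambda w}\le\tfrac14 .$$
Condition on gates for which property (ii) holds with this $\epsilon$, and set $\mathcal G=\mathcal G_{R_1}\cap\mathcal G_{R_2}$.

Let $\Psi(x)$ be the point reached from $\Theta(x)$ by the gradient ascent flow of $c\cdot f$ after time $w$. Suppose that
$$\operatorname{dist}(x,\mathcal G)\le1,\qquad c\cdot f(\Theta(x))\ge S(c)+\delta.\tag{S14}$$
The flow then stays in the region where the derivatives are bounded by $\Lambda$, and $\|\Psi(x)-x\|\le R_2+1$. Since $c\cdot f$ increases along the flow, property (ii) applies throughout.

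Truncate the eigenvalues of the Hessian from above at $-\kappa$. This writes the Hessian as a matrix at most $-\kappa I$, plus a matrix of trace norm at most $\epsilon L(\Lambda+\kappa)$. By Duhamel's formula, the Jacobian of the flow has trace norm at most
$$Le^{-\kappa w}+\epsilon Lw(\Lambda+\kappa)e^{\Lambda w}.$$
Consequently, (S14) implies $\operatorname{tr}D\Psi(x)\le L/2$.

Define the Lipschitz cutoff
$$\chi(x)=\big(1-\operatorname{dist}(x,\mathcal G)\big)_+\,\min\Big\{1,\ \delta^{-1}\big(c\cdot f(\Theta(x))-S(c)-\delta\big)_+\Big\}.$$
It is supported where (S14) holds, and $\|\nabla\chi\|\le1+B\Lambda/\delta$ almost everywhere. The field $\Psi(x)-x$ is smooth and periodic. Integration by parts against the uniform probability measure on the torus gives
$$\frac L2\int\chi\le\int\chi\,(L-\operatorname{tr}D\Psi)=\int\nabla\chi\cdot(\Psi(x)-x)\le(1+B\Lambda/\delta)(R_2+1).$$
Thus $\int\chi=O(1/L)$. We have $\chi(x)=1$ whenever $x\in\mathcal G$ and $c\cdot f(\Theta(x))\ge S(c)+2\delta$. Since $\theta(0)$ is uniform and independent of the gates and the noise, (S13) follows. ∎

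## IV. Details on the convergence

Let $\mathcal C_{\mathcal A}$ be the projection of $\mathcal C$ onto the training coordinates. In regime II it equals $\{x^{\mathsf T}F_{\mathcal A}^{-1}x\le4\}$. At a point with $e\ne0$, put $c=-e/\|e\|$, extended by zero on the test coordinates. Then
$$c\cdot f=c\cdot\bar y-\|e\|,\qquad\nabla^2\Phi=(De)^{\mathsf T}De-\|e\|\,\nabla^2(c\cdot f),\tag{S15}$$
where $c$ is held fixed in the last Hessian. The matrix $(De)^{\mathsf T}De$ has rank at most $m$.

### A. Plain gradient descent

We prove part (a) of both theorems. By hypothesis, there is $\delta>0$ such that $c\cdot\bar y\le S(c)-\delta$ for every unit $c$ supported on $\mathcal A$. By (S15) and property (i), with high probability $\nabla^2\Phi$ has a negative eigenvalue wherever $e\neq0$. By Lemma 1, we may also assume $h\|\nabla^2\Phi\|\le1/2$ everywhere.

*The iterates converge.* We use the standard argument of [20]. Writing $\Phi_t=\Phi(\theta(t))$, we have
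$$\Phi_t-\Phi_{t+1}\ge\tfrac12\|\nabla\Phi(\theta(t))\|\,\|\theta(t+1)-\theta(t)\| .$$
So $\Phi_t$ decreases to a limit $\Phi_\infty$. The function $\Phi$ is analytic on a compact torus. By the Łojasiewicz inequality, $\|\nabla\Phi\|$ is at least a positive multiple of $|\Phi-\Phi_\infty|^q$ near this level, for some $q<1$. The late step lengths are therefore bounded by a multiple of the decrements of $(\Phi_t-\Phi_\infty)^{1-q}$, which are summable. Thus $\theta(t)$ converges to a critical point.

*The limit has zero error.* For a $C^2$ function with $h\sup\|\nabla^2\Phi\|<1$, the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set [21]. Hence $e(\theta(\infty))=0$ almost surely.

*The limiting kernel is invertible.* Consider the map $U\mapsto(z_a)_{a\in\mathcal A}$ on the unitary group. If its differential is not onto, then $[A,M]=0$ for some $A=\sum_ac_a\rho_a$ with $c\ne0$. Here $A\ne0$ because $F$ is positive definite. So $M$ has an eigenvector $v$ in the span of the $\phi_a$.

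In regime I this forces $z=\pm1\ne O_0$. In regime II, the pairs $(U,[v])$ of this kind form a manifold of real dimension at most $d^2-d+2m-2$. Fix all gates except $W_L$. Since $L+2m<d$, the values of $W_L$ for which some $U(\theta)$ is of this kind form a null set.

In both regimes, the parametric transversality theorem, with parameter $W_L$, shows that $y$ is almost surely a regular value of $\theta\mapsto(z_a)_{a\in\mathcal A}$. Therefore $K(\theta(\infty))$ is positive definite.

At the limit, $\nabla^2\Phi=(De)^{\mathsf T}De$, so $\eta\|K(\theta(\infty))\|\le1/2$. The expansion
$$\varepsilon(t+1)=\big(1-\eta K(\theta(t))\big)\varepsilon(t)+O(\|\varepsilon(t)\|^2)$$
now gives the stated rate. ∎

### B. Weakly noisy training

We prove part (c). Let $\Delta=\operatorname{dist}(\bar y,\mathcal C_{\mathcal A})$. We first show that, for each $\delta>0$ and each sufficiently small fixed $s$, with high probability
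$$\|e(\theta(T))\|\le\Delta+2\delta.\tag{S16}$$

Apply Lemma 1 around $\theta(0)$ with $R=s^{-4}$, and write $\Lambda=\Lambda_R=O(|\log s|^4)$. Condition on gates and initial angles for which this lemma and property (i) hold. For small $s$, we have $h\Lambda\le1/2$.

As long as $\|\xi_t\|\le2$, each step has length at most $1$, so the trajectory stays well inside the ball. Since $T$ is fixed, with high probability $\|\xi_t\|\le2$ and $|\nabla\Phi(\theta(t))\cdot\xi_t|\le\Lambda s$ for all $t<T$. Taylor's theorem then gives
$$\Phi_{t+1}\le\Phi_t-\tfrac h2\|\nabla\Phi(\theta(t))\|^2+5\Lambda s^2.\tag{S17}$$

Divide time into blocks of $N=\lceil|\log s|^6\rceil$ steps. Call a block *confined* if its iterates stay within $r=5sN$ of its starting point. If a block lowers $\Phi$ by less than $\Lambda s^2N$, then (S17) gives $h\sum\|\nabla\Phi\|^2\le12\Lambda s^2N$ over that block. By Cauchy–Schwarz, its displacement is at most $\sqrt6\,sN+2sN\le r$. So every block that is not confined lowers $\Phi$ by at least $\Lambda s^2N$.

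Suppose a block starts at a point $x$ with $\|e(x)\|\ge\Delta+\delta$. Since $c\cdot\bar y\le S(c)+\Delta$, Eq. (S15) and property (i) show that $\nabla^2\Phi(x)$ has at least $\kappa L/2$ eigenvalues at most $-b$, where $b=\kappa\delta$. Let $P$ project onto the corresponding eigenspaces.

We show that this block is unlikely to be confined, by adapting the coupling of [22]. Let $\xi$ be the first noise vector of the block. Consider two confined trajectories whose noises differ only in $P\xi$. Their differences $w_j$ satisfy
$$w_1=sP(\xi-\xi'),\qquad\|w_{j+1}-\Gamma w_j\|\le h\Lambda r\|w_j\|,\qquad\Gamma=I-h\nabla^2\Phi(x).$$
The spectrum of $\Gamma$ lies in $[1/2,3/2]$. Its Rayleigh quotient $q(w)=w^{\mathsf T}\Gamma w/\|w\|^2$ satisfies
$$q(w_1)\ge1+hb,\qquad q(\Gamma w)\ge q(w),\qquad\|\Gamma w\|\ge q(w)\|w\| .$$
The middle inequality is the log-convexity of $j\mapsto w^{\mathsf T}\Gamma^jw$.

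At each step the error changes the unit vector in the direction of $\Gamma w_j$ by at most $4h\Lambda r$, and hence changes $q$ by at most $12h\Lambda r$. Because $N\Lambda r\to0$ as $s\to0$, for small $s$ we get
$$\|w_{j+1}\|\ge(1+hb-13Nh\Lambda r)\|w_j\|\ge(1+hb/2)\|w_j\| .$$
Confinement gives $\|w_N\|\le2r$. As $hN\ge|\log s|$, it follows for small $s$ that
$$\|P(\xi-\xi')\|\le10N(1+hb/2)^{1-N}\le\sqrt\kappa/2 .$$

Thus, given all other noise components, the values of $P\xi$ that confine the block lie in a ball of radius $\sqrt\kappa/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. That measure tends to zero, because $\|P\xi\|^2$ concentrates at $\operatorname{rank}P/L\ge\kappa/2$.

The number of blocks is fixed. With high probability, therefore, every complete block that starts with $\|e\|\ge\Delta+\delta$ lowers $\Phi$ by at least $\Lambda s^2N$. Since $\Phi_0\le\Lambda$, some block starts below this level within $s^{-2}+N<T$ steps. By (S17), no block or partial block raises $\Phi$ by more than $5\Lambda s^2N$. From then on,
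$$\Phi_t\le\tfrac12(\Delta+\delta)^2+10\Lambda s^2N .$$
This proves (S16) for small $s$.

By part (b), $f(\theta(T))$ is also arbitrarily close to $\mathcal C$. Since $\delta$ was arbitrary, compactness shows that it is arbitrarily close to the set of minimizers of $\|x_{\mathcal A}-\bar y\|$ over $x\in\mathcal C$. This gives the error formula in Theorem 1(c), and the first case of Theorem 2(c).

If $\bar y\notin\mathcal C_{\mathcal A}$ in regime II, the strictly convex function $\|x_{\mathcal A}-\bar y\|^2+\lambda x^{\mathsf T}F^{-1}x$ is minimized at
$$x=F_{\cdot\mathcal A}(F_{\mathcal A}+\lambda)^{-1}\bar y .$$
The value of $\lambda$ in Theorem 2 puts this point on the boundary of $\mathcal C$. It is therefore the unique constrained minimizer, which proves the second case.

Finally, suppose $|O_0|>z_*$ in regime I. Part (b) gives $|e(\theta(t))|\ge\Delta/2$ for all $t\le T$. Since $\|\nabla\Phi\|^2=e^2K/\alpha$, summing (S17) yields
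$$\frac1T\sum_{t<T}K(\theta(t))\le\frac{8\alpha\Lambda}{h\Delta^2}\Big(\frac1T+5s^2\Big).$$
The right side tends to zero with $s$, which completes the proof of Theorem 1(c). ∎
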